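\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbf{E}\,}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\vep}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Even Walks with Small Cores and the Norm\\ of Wigner Matrices on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We place independent copies of a bounded symmetric random variable on the edges of a graph with $n$ vertices, and study the moments $M_{2s}=\E\Tr A^{2s}$ of the resulting matrix as sums over even closed walks.

We prove that for $s\ge C\log n$ the number $M_{2s}^{1/2s}$ lies, up to factors arbitrarily close to $1$, between $\rho_{cs}$ and $\rho_{Cs}$. Here $\rho_k$ is the largest norm of a weighted covering graph made of a core with at most $k$ edges and of trees attached to it. The constants $c$ and $C$ depend on the accuracy, and $c$ also on the law of the entries, but neither depends on the graph.

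For a fixed law, this gives a necessary and sufficient condition for $\Vert A\Vert$ to be asymptotically bounded by the norm of the universal cover, outside an event of probability smaller than any power of $n$. For random signs on a $d$-regular graph, $d\ge3$, the condition is that subgraphs with $O(\log n)$ edges have non-backtracking spectral radius at most $(1+o(1))\sqrt{d-1}$. It holds for the hypercube and, for fixed $d$, for graphs of girth at least $5\log_{d-1}\log n$.
\end{abstract}

{\it Running title:} Even Walks with Small Cores

\section{Wigner ensembles on a graph}

Let $G=(\CV,\CE)$ be a simple graph with $n$ vertices, at least one edge, and maximal degree $\Delta$. The Wigner ensemble on $G$ is the real symmetric random matrix
\[
A_{xy}=\begin{cases} a_e, & \text{if } e=xy\in\CE,\\ 0, & \text{otherwise,}\end{cases}
\tag{1.1}
\]
where the $a_e$ are independent copies of a symmetric random variable $a$ with
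\[
\E a^2=v^2>0,\qquad |a|\le U .
\tag{1.2}
\]
The complete graph gives a truncated Wigner matrix with zero diagonal. The choice $a=\pm1$ gives the random signing of $G$, whose eigenvalues are the new eigenvalues of a random $2$-lift \cite{BL}.

A closed walk is {\it even} if it passes each edge $e$ an even number $2m_e$ of times. The edges with $m_e>0$ form its {\it frame}. If $\CW_{2s}$ is the set of even closed walks of $2s$ steps in $G$, then
\[
M_{2s}=\E\Tr A^{2s}=\sum_{w\in\CW_{2s}}\Pi(w),\qquad \Pi(w)=\prod_{e}\E a^{2m_e}.
\tag{1.3}
\]

For the complete graph and truncated heavy-tailed entries, Khorunzhiy \cite{K} found a class of even walks that makes the normalized moments of order $n^{2/3}$ diverge. These walks spend much of their time on a star of multiple edges, which he called the core. He pointed out that the same class should govern the other regimes of $s$, down to the regime $s\sim\log n$ that controls the norm. The twelfth moment that appears in \cite{K} is not needed for edge universality \cite{LY}, but cores do create outliers. Stars do so in sparse random matrices \cite{ADK,TY}, and stars and cliques together account for the large deviations found in \cite{AB}. This raises the question of which cores matter on a general graph, and whether anything else does.

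For general $G$ and random signs, the order of magnitude of $\Vert A\Vert$ is understood. Lata\l a \cite{L} determined it up to universal constants. The conjecture of Lata\l a and \'Swi\k{a}tkowski \cite{LS} on weighted matrices has since been proved by Fang and by Meller (see \cite{M}). Bounds of this kind cannot detect outliers. The sharp bound $(2+o(1))\sqrt d$ for $d$-regular graphs is known when $d\gg\log n$ \cite{BvH,AOTY}. Altschuler, Oliveira Santos, Tikhomirov and Youssef \cite{AOTY} showed that it can fail for $d=O(\log n)$, and asked which conditions on the structure decide the presence of outliers. For small $d$, Mohanty, O'Donnell and Paredes \cite{MOP} obtained the bound $(2+o(1))\sqrt{d-1}$ when every ball of some radius $r\gg(\log\log n)^2$ contains at most one cycle.

In the present paper we show that, on every graph, cores with $O(s)$ edges account for the whole exponential growth of $M_{2s}$.

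A {\it core} is any connected subgraph $H$ of $G$, possibly a single vertex. We complete it to a covering graph $G_H$ of $G$. The new vertices are the non-backtracking walks $(x_0,\dots,x_j)$, $j\ge1$, of $G$ that start in $H$ and whose first edge is not in $H$. Each is joined to the walk shorter by one step, or to $x_0$ if $j=1$, and projects to $x_j$. Thus $G_H$ is the graph $H$ with trees attached. We give the weight $U$ to the edges of $H$ and the weight $v$ to the edges of the trees. Let $\rho(H)$ be the norm of the weighted adjacency operator of $G_H$, and put
\[
\rho_k=\max\{\rho(H):\ H \text{ has at most } k \text{ edges}\}.
\tag{1.4}
\]
In particular, $\rho_0/v$ is the spectral radius of the universal cover of $G$. The notion is modelled on the tangles of Friedman \cite{F}.

Our main result is the following.

\head{Theorem 1.} {\it For every $\vep\in(0,1/4)$ there is a constant $C=C(\vep)$ such that for every graph $G$, every symmetric law satisfying (1.2), and every integer $s\ge C\log n$,
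\[
M_{2s}^{1/2s}\le(1+\vep)\,\rho_{Cs}.
\tag{1.5}
\]
If $p=\PP\{a\ge(1-\vep)U\}$ is positive, then also
\[
M_{2s}^{1/2s}\ge(1-3\vep)\,\rho_{cs},\qquad c=\frac{\vep}{\log(1/p)} .
\tag{1.6}
\]}

The regime $s\asymp\log n$ gives a criterion for the absence of outliers.

\head{Theorem 2.} {\it Fix the law of $a$, let $U$ be its essential supremum, and let $G_n$ be graphs with $n$ vertices, $n\to\infty$.

{\rm(i)} The following statements are equivalent:

\quad{\rm(a)} for all $\vep,D>0$, one has $\PP\{\Vert A\Vert>(1+\vep)\rho_0\}\le n^{-D}$ for large $n$;

\quad{\rm(b)} for all $T>0$, one has $\rho_{T\log n}/\rho_0\to1$.

{\rm(ii)} Let the $G_n$ be vertex-transitive, with degrees that either stay bounded or tend to infinity. Then for every $\vep>0$ there are $c,C>0$ such that, with probability tending to one,
\[
(1-\vep)\,\rho_{c\log n}\le\Vert A\Vert\le(1+\vep)\,\rho_{C\log n}.
\]}

For regular graphs the criterion is explicit. Let $\theta(H)$ be the spectral radius of the non-backtracking matrix of $H$. This matrix is indexed by directed edges, with entry $1$ at $((x,y),(y,z))$ when $z\ne x$, and $0$ elsewhere.

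\head{Corollary.} {\it Let $a=\pm1$ and let $G_n$ be $d$-regular with $d=d_n\ge3$, so that $\rho_0=2\sqrt{d-1}$. Then {\rm(a)} holds if and only if, for all $T>0$,
\[
\limsup_{n\to\infty}\ \max\Big\{\frac{\theta(H)}{\sqrt{d-1}}:\ H\subset G_n \text{ has at most } T\log n\text{ edges}\Big\}\le1 .
\tag{1.7}
\]
In particular, {\rm(a)} holds if any two vertices, distinct or not, are joined by at most $\kappa=\kappa_n\ge1$ non-backtracking walks of length $\ell=\ell_n\ge1$, and
\[
(d-1)^{(\ell+1)/2}\big/(\kappa\log n)\to\infty .
\tag{1.8}
\]}

We close this section with some comments on (1.8). For $\ell=1$ it is the known condition $d\gg\log n$. For $\ell=2$ it reads $d\gg(\kappa\log n)^{2/3}$, where $\kappa$ bounds the number of common neighbours of two distinct vertices. This covers the hypercube, where $\kappa=2$ and $d=\log_2n$. Together with Theorem 2(ii), it shows that the randomly signed hypercube has norm $(2+o(1))\sqrt d$.

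If every ball of radius $\ell$ contains at most one cycle, one can take $\kappa=2$. It then suffices that $\ell-2\log_{d-1}\log n\to\infty$. This lowers the radius required in \cite{MOP} to the order $\log\log n$, although we do not obtain the error rate given there. For fixed $d$ this order is optimal. Indeed, by \cite{ES} there is a $d$-regular graph with at most $\frac12\log_2n$ edges and girth of order $\log\log n$. In a union of disjoint copies of it, some copy has only positive signs with high probability, and then $\Vert A\Vert=d$.

\section{Proof of Theorem 1}

We first describe the plan. The walks that stay in one fixed cover $G_H$ are counted by the powers of $\rho(H)$. The difficulty is that $H$ depends on the walk, and there are too many candidates to sum over. We therefore let the walk build its core as it goes, by putting a mark on a vertex at the first visit and removing it at the last one. These operations are isometries, so the positions of the marks cost nothing. For small degrees, evenness alone provides the marks. For large degrees we mark the frequently visited vertices, after removing the cycles that pass through rarely visited ones.

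We identify a graph with non-negative weights with its adjacency matrix, and write $J_F$ for the $0$--$1$ adjacency matrix of an edge set $F$. Three elementary facts will be used repeatedly.

An {\it immersion} is a map of graphs that sends edges to edges and is injective on the edges at each vertex. It is injective on the closed walks that start at a given vertex. Hence
\[
\Vert B\Vert\le\Vert B'\Vert\quad\text{if some immersion } B\to B' \text{ does not decrease the weights.}
\tag{2.1}
\]
In particular, a forest with weights $v$ that is immersed in $G$ has norm at most $\rho_0$.

Next, each component $H$ of an edge set $F\subset\CE$ is contained in $G_H$, so
\[
U\Vert J_F\Vert\le\rho_k\qquad\text{if } |F|\le k .
\tag{2.2}
\]

Finally, let $W$ be a set of vertices of a weighted graph $B$ and let $L\ge2$. For $0\le b<L$, let $B^{(b)}$ be obtained by deleting the edges between the distances $j$ and $j+1$ from $W$, for all $j\equiv b \pmod L$. Each edge is deleted for at most one $b$, so
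\[
\max_b\Vert B^{(b)}\Vert\ge(1-1/L)\Vert B\Vert .
\tag{2.3}
\]

For the upper bound we fix a small $\delta\in(0,1/2)$ and an integer $K\ge2$ with
\[
\sum_{j\ge K}j^2e^{-\delta j}\le\delta ,
\tag{2.4}
\]
and we put $\eta=\delta^4$ and $\Delta_0=(K/\eta)^4$. We may assume that $s\ge K$.

\subsection{Marked walks}

A {\it marking} of a countable set $\CX$ is a function $\mu:\CX\to\{0,K,K+1,\dots\}$ with $\sum\mu\le3s$. Consider a sequence $(x_0,\dots,x_\ell)$ in $\CX$ with $x_\ell=x_0$, together with a marking $\mu$ supported on its elements. For $1\le t\le\ell$, let $\mu_t$ be the restriction of $\mu$ to the points that occur both among $x_0,\dots,x_{t-1}$ and among $x_t,\dots,x_\ell$. Put
\[
i_t=\mu(x_{t-1})-\mu_t(x_{t-1}),\qquad j_t=\mu(x_t)-\mu_t(x_t).
\]
Thus $i_t$ is the mark removed at a last departure, and $j_t$ is the mark set at a first arrival. We write $\bar j=\max(j,1)$.

\head{Lemma 1.} {\it Suppose that for each marking $\mu$ and all $i,j\in\{0,K,K+1,\dots\}$ we are given a non-negative matrix $B^{ij}_\mu$ on $\CX$ with $\Vert B_\mu^{ij}\Vert\le(\bar i\,\bar j)^2\Lambda$. Take any set of sequences as above, with a common length $\ell\le2s$ and a common starting point $o$, and provide each with a marking. Then the sum over this set satisfies
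\[
\sum\ \prod_{t=1}^{\ell}B^{i_tj_t}_{\mu_t}(x_{t-1},x_t)\le(3s+1)\,e^{10\delta s}\Lambda^{\ell}.
\]}

{\it Proof.} Consider the $\ell^2$ space over the pairs $(\nu,x)$, where $x\in\CX$ and $\nu$ is a finitely supported function from $\CX$ to the non-negative integers. Let $B^{ij}$ act on the variable $x$ as $B_\nu^{ij}$ if $\nu$ is a marking, and as $0$ otherwise. Being block diagonal, it has norm at most $(\bar i\,\bar j)^2\Lambda$. The map $(\nu,x)\mapsto(\nu+j\mathbf 1_x,x)$ is injective, and so defines an isometry $S_j$.

Let $\nu_t$ be the restriction of $\mu$ to the points visited both in $[0,t]$ and in $[t,\ell]$. Then
\[
\nu_{t-1}=\mu_t+i_t\mathbf 1_{x_{t-1}},\qquad \nu_t=\mu_t+j_t\mathbf 1_{x_t},\qquad \nu_0=\nu_\ell=\mu(o)\mathbf 1_o .
\]
So the factor number $t$ in our product is the entry of $S_{i_t}B^{i_tj_t}S_{j_t}^*$ between $(\nu_{t-1},x_{t-1})$ and $(\nu_t,x_t)$.

Fix $\mu(o)$ and the two sequences $(i_t)$ and $(j_t)$. Distinct walks with these data give distinct terms in one diagonal entry of $\prod_t S_{i_t}B^{i_tj_t}S_{j_t}^*$, and all terms are non-negative. Their sum is therefore at most $\Lambda^\ell\prod_t(\bar i_t\bar j_t)^2$. Since $\sum_t j_t\le3s$, condition (2.4) gives
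\[
\sum_{(j_t)}\prod_t\bar j_t^{\,2}\le e^{3\delta s}\Big(1+\sum_{j\ge K}j^2e^{-\delta j}\Big)^{\ell}\le e^{5\delta s}.
\]
The same holds for $(i_t)$, and $\mu(o)$ takes at most $3s+1$ values. \eop

A similar use of isometries appears in the bounds of Mingo and Speicher \cite{MS} for sums indexed by a fixed graph of matrices.

\subsection{Graphs of small degree}

The key property of even walks is the following. {\it For $w\in\CW_{2s}$ and any time interval $[t_1,t_2]$, some vertex visited during $[t_1,t_2]$ is also visited during $[0,t_1]$ and during $[t_2,2s]$.}

If $w_{t_1}=w_{t_2}$, this vertex will do. Otherwise, the edges passed an odd number of times during $[t_1,t_2]$ contain a path from $w_{t_1}$ to $w_{t_2}$. Let $P$ and $Q$ be the sets of vertices visited during $[0,t_1]$ and $[t_2,2s]$. By evenness, each edge of the path is also passed outside $[t_1,t_2]$, so it has both ends in $P$ or both ends in $Q$. The path starts in $P$ and ends in $Q$. Hence its last vertex that lies in $P$ also lies in $Q$.

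Now cut $[0,2s]$ into $\lceil2s/K\rceil$ intervals of at most $K$ steps. For each interval choose a vertex as above and give it the mark $K$. The total of the marks is at most $2s+K\le3s$. For every $t$, both ends of the step number $t$ lie within distance $K$ of the support of $\mu_t$.

We apply Lemma 1 with $\CX=\CV$ and $B_\mu^{ij}=UJ_{F(\mu)}$, where $F(\mu)$ consists of the edges with both ends within distance $K$ of the support of $\mu$. This set has at most $3s(\Delta+1)^{K+1}$ edges. Using (2.2) and $\Pi(w)\le U^{2s}$, we obtain
\[
M_{2s}\le n(3s+1)\,e^{10\delta s}\,\rho_{k_0}^{2s},\qquad k_0=3s(\Delta+1)^{K+1}.
\tag{2.5}
\]
This is the required bound when $\Delta\le\Delta_0$.

\subsection{Graphs of large degree}

From now on $\Delta>\Delta_0$. We put
\[
k=\lceil40K/\eta^2\rceil\,s,\qquad \lambda=\rho_k/U .
\]
By (2.2), $\Vert J_F\Vert\le\lambda$ whenever $|F|\le k$. Taking a star for $F$ gives
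\[
\lambda^2\ge\min(\Delta,k).
\tag{2.6}
\]

\subsubsection{Heavy edges}

In this part $G'$ is any disjoint union of copies of $G$. Sets of at most $k$ edges of $G'$ also have norm at most $\lambda$. The next proof uses dyadic level sets, as in \cite{FKS,LS}.

\head{Lemma 2.} {\it If $f\ge0$ is an integer-valued function on $G'$ with $\sum f\le3s$, then
\[
\sum_{xy\in G'}\min\{f(x)f(y),\,\eta^2\lambda^2\}\le22\,\eta\lambda^2s .
\]}

{\it Proof.} Let $S,S'$ be subsets of the support of $f$, of sizes $N,N'\ge1$. Let $e$ be the number of adjacent ordered pairs in $S\times S'$. We claim that
\[
e\le\lambda\sqrt{NN'}+2\lambda^2NN'/k .
\tag{2.7}
\]
If $e\le k$, these pairs come from a set $F$ of at most $k$ edges, and $e\le\langle\mathbf 1_S,J_F\mathbf 1_{S'}\rangle\le\lambda\sqrt{NN'}$. Let $e>k$. Since $N\le3s\le k$, we have $kN'/e\ge1$. The $\lceil kN'/e\rceil\le2kN'/e$ points of $S'$ that occur most often belong to at least $k$ pairs. The previous argument, applied to $k$ of these pairs, gives $k\le\lambda\sqrt{2kNN'/e}$. This proves (2.7).

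For $\alpha=1,2,4,\dots$ let $S_\alpha=\{\alpha\le f<2\alpha\}$ and $s_\alpha=\sum_{S_\alpha}f\ge\alpha|S_\alpha|$. Put $z=\sqrt{\alpha\beta}/(\eta\lambda)$. By (2.7), the ordered pairs in $S_\alpha\times S_\beta$ contribute at most
\[
\eta\lambda^2\min(4z,1/z)\sqrt{s_\alpha s_\beta}+8\lambda^2s_\alpha s_\beta/k .
\]
For fixed $\alpha$, the sum of $\min(4z,1/z)$ over $\beta$ is at most $4/(1-2^{-1/2})<14$. We use $\sqrt{s_\alpha s_\beta}\le(s_\alpha+s_\beta)/2$ and note that each edge is counted twice. This gives the bound $21\eta\lambda^2s+36\lambda^2s^2/k$, and $k\ge36s/\eta$. \eop

For a function $f$ write $f^+=\max(f,K)$. For an integer $q\ge1$ put
\[
R_q(f)=\{xy\in G':\ f^+(x)f^+(y)\ge\eta^2\lambda^2/q\}.
\]

\head{Lemma 3.} {\it Let $\Delta_0<\Delta\le k$ and let $\mu$ be a marking of $G'$. Then $|R_1(\mu)|\le k$, and $\Vert J_{R_q(\mu)}\Vert\le q\lambda$ for all $q$.}

\medskip
{\it Proof.} By (2.6), $\lambda^2\ge\Delta$ and $\lambda>K^2/\eta^2$. Suppose first that $qK^2<\eta^2\lambda^2$, which is true for $q=1$. Then every edge of $R_q(\mu)$ has a marked end. By Lemma 2, at most $22qs/\eta$ of these edges have two marked ends. Each of the others has an end with $\mu\ge\eta^2\lambda^2/(qK)$, so there are at most $3qKs\Delta/(\eta^2\lambda^2)\le3qKs/\eta^2$ of them. Thus $|R_q(\mu)|\le qk$, and splitting this set into $q$ parts bounds its norm by $q\lambda$.

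If $qK^2\ge\eta^2\lambda^2$, the norm is at most $\Delta\le\lambda^2\le qK^2/\eta^2\le q\lambda$. \eop

For $w\in\CW_{2s}$ let $\tau(x)=\sum_{e\ni x}m_e$ be the number of visits to $x$, so that $\sum\tau=2s$. Define the set of {\it heavy} edges of $G$ by
\[
R(\tau)=R_1(\tau)\ \text{ if }\Delta\le k,\qquad R(\tau)=\emptyset\ \text{ if }\Delta>k .
\]
The other edges are {\it light}. In both cases
\[
\sum_{xy\ \mathrm{light}}\tau(x)\tau(y)\le22\,\eta\lambda^2s .
\tag{2.8}
\]
For $\Delta\le k$ this follows from Lemma 2. For $\Delta>k$ the sum is at most $2s^2$, while $\lambda^2\ge k\ge s/\eta$.

\subsubsection{Removal of light cycles}

Let $m=(m_e)$ have connected support, and put $|m|=\sum m_e$. Denote by $N(m)$ the number of closed walks that pass each edge $e$ exactly $2m_e$ times. The following comparison uses transition systems and their switchings, in the manner of Kotzig \cite{Ko}.

\head{Lemma 4.} {\it Let $|m|=s$ and $m=m'+m''$ with $m',m''\ge0$. Suppose that the support of $m'$ is connected and has the same vertices as that of $m$. Then, with $\tau(x)=\sum_{e\ni x}m_e$,
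\[
N(m)\le s\,e^{4\delta s}N(m')\prod_{e=xy}\frac{\big(4\tau(x)\tau(y)/\delta\big)^{m''_e}}{(2m''_e)!}.
\]}

{\it Proof.} Replace each edge $e$ by $2m_e$ labelled parallel copies. A transition system is a pairing of the half-edges at each vertex of this multigraph. It splits the edges into circuits. Let $\mathrm{Eu}(m)$ be the number of systems with a single circuit. Counting Euler tours with a distinguished first directed edge gives
\[
N(m)\prod_e(2m_e)!=4|m|\,\mathrm{Eu}(m).
\tag{2.9}
\]

Remove two parallel copies of an edge $xy$. If the two removed half-edges at $x$ were not paired with each other, pair their former partners. Do the same at $y$. If $x$ and $y$ had degrees $2h$ and $2h'$, each new system comes from exactly $(2h-1)(2h'-1)$ old ones. The one or two circuits through the removed edges are cut into at most two pieces, so the number of circuits grows by at most one.

Put $r=|m''|$. After $r$ such removals we pass from $m$ to $m'$. Hence $\mathrm{Eu}(m)$ is at most $\prod_{e=xy}(4\tau(x)\tau(y))^{m''_e}$ times the number of systems for $m'$ with at most $r+1$ circuits.

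To count the latter, order the half-edges at each vertex and list all pairs of consecutive ones. The list has fewer than $4s$ entries. Go through it, and whenever the two half-edges lie on different circuits, exchange their partners. Each exchange merges two circuits. At the end all half-edges at any given vertex lie on one circuit, so by connectedness only one circuit is left. At most $r$ exchanges were made, and the initial system can be recovered from the final one and their places in the list. The number of initial systems is therefore at most
\[
\mathrm{Eu}(m')\sum_{j\le r}\binom{4s}{j}\le\mathrm{Eu}(m')\,\delta^{-r}e^{4\delta s}.
\]
It remains to use (2.9) for $m$ and for $m'$, together with $(2m_e)!\ge(2m'_e)!\,(2m''_e)!$. \eop

Given the multiplicities $m$ of a walk in $\CW_{2s}$, we define $m'$ as follows. On heavy edges $m'_e=m_e$. Choose a minimal set of light edges of the frame which, together with its heavy edges, connects all its vertices. Put $m'_e=1$ on this set and $m'_e=0$ on the other light edges. Then $m''=m-m'$ is supported on light edges.

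Call a closed even walk $w'$ {\it reduced with respect to} an integer-valued function $\tau$ if:
\begin{itemize}
\item $\sum\tau=2s$, the support of $\tau$ is the vertex set of $w'$, and $w'$ visits each $x$ at most $\tau(x)$ times;
\item every edge of the frame of $w'$ outside $R(\tau)$ is a bridge of this frame.
\end{itemize}
The walks with multiplicities $m'$ are of this kind. Let $\Pi_\tau(w')$ be the product of the factors $U$ over the heavy steps and $v$ over the light steps. Since $\E a^{2j}\le v^2U^{2j-2}\le U^{2j}$, the original weight is at most $U^{2r}\Pi_\tau(w')$, where $r=|m''|$.

We apply Lemma 4 and sum over $m''$, keeping $m'$ and $\tau$ fixed. Put $z_{xy}^2=4\tau(x)\tau(y)/(\delta^3\lambda^2)$. By (2.8) and $\eta=\delta^4$,
\[
\sum_{|m''|=r}\ \prod_{e=xy}\frac{\big(4U^2\tau(x)\tau(y)/\delta\big)^{m''_e}}{(2m''_e)!}
\le(\delta\rho_k)^{2r}\prod_{e\ \mathrm{light}}\cosh z_e\le(\delta\rho_k)^{2r}e^{44\delta s}.
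\]
An even walk of $2s-2r$ steps has at most $s-r+1$ vertices. Its function $\tau$ is obtained by distributing $2r$ extra visits among them, which can be done in at most $\binom{2s}{2r}$ ways. We conclude that
\[
M_{2s}\le s\,e^{48\delta s}\sum_{r=0}^{s-1}\binom{2s}{2r}(\delta\rho_k)^{2r}Z_{2s-2r},
\qquad Z_\ell=\sum_{w'}\max_\tau\Pi_\tau(w').
\tag{2.10}
\]
The last sum is over the walks of $\ell$ steps that are reduced with respect to some $\tau$, and the maximum is over such $\tau$.

\subsubsection{Cores and lifts of reduced walks}

Put $L=\lceil1/\delta\rceil$ and $\Lambda=\rho_{6kL}/(1-1/L)$.

\head{Lemma 5.} {\it Let $B$ be a weighted graph immersed in $G$. Suppose that it consists of a forest with weights $v$ and of at most $k$ additional edges with weights $U$. Then $\Vert B\Vert\le\Lambda$.}

\medskip
{\it Proof.} Let $W$ be the set of ends of the additional edges. By (2.3), it suffices to bound the norm of each component $Y$ of each $B^{(b)}$ by $\rho_{6kL}$. If $Y$ does not meet $W$, it is a tree with weights $v$, and its norm is at most $\rho_0$.

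Otherwise $Y$ is finite and lies within distance $L-1$ of $W$. For each vertex of $Y\setminus W$ choose a parent edge, leading one step closer to $W$. If $Y$ has $h$ vertices, it has at most $h-1+k$ edges and at least $h-2k$ parent edges. So at most $3k$ of its edges are not parent edges, and these include all its additional edges.

Let $Y_0$ consist of $Y\cap W$, of the non-parent edges, and of the parent paths from their ends to $W$. It has at most $6kL$ edges. The graph $Y$ is obtained from $Y_0$ by attaching pendant trees with weights $v$, so $Y_0$ is connected. Let $H$ be the image of $Y_0$ in $G$. Since $G_H$ covers $G$, the map $Y_0\to H$ extends along the pendant trees to an immersion $Y\to G_H$. It does not decrease the weights, because $v\le U$. Now apply (2.1). \eop

We claim that, for $\ell\le 2s$,
\[
Z_\ell\le n(3s+1)\,e^{10\delta s}\Lambda^\ell .
\tag{2.11}
\]
If $\Delta>k$, the frames of reduced walks are trees. These walks lift to closed walks on the universal cover, so $Z_\ell\le n\rho_0^\ell$.

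Let $\Delta\le k$. Let $\Gamma$ be the group with generators $g_e$, $e\in\CE$, and relations $g_e^2=1$ only. On $\CX=\CV\times\Gamma$ we introduce two kinds of edges over each $e=xy$:
\[
\text{horizontal: } (x,g)\sim(y,g),\ \text{weight } U;\qquad
\text{vertical: } (x,g)\sim(y,gg_e),\ \text{weight } v .
\]
The horizontal edges form a disjoint union $G'$ of copies of $G$. The vertical edges form a forest immersed in $G$, since a non-backtracking path reads a reduced word in $\Gamma$.

For a marking $\mu$ of $\CX$ we define the matrices $B_\mu^{ij}$ as follows.
\begin{itemize}
\item $B^{00}_\mu$ consists of the horizontal edges of $R_1(\mu)$ and of the vertical edges, except those that share both an end and the projection with an edge of $R_1(\mu)$. This graph is immersed in $G$, so $\Vert B_\mu^{00}\Vert\le\Lambda$ by Lemmas 3 and 5.
\item For $q=\bar i\,\bar j\ge2$, $B_\mu^{ij}$ consists of all vertical edges and of the horizontal edges of $R_q(\mu)$. By Lemma 3, its norm is at most $\rho_0+q\rho_k\le q^2\Lambda$.
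\end{itemize}

Let $w'$ be reduced, and let $\tau$ attain the maximum in (2.10). Lift $w'$ to a sequence $(x_t)$ in $\CX$ that starts at $(w'_0,1)$, moves horizontally at heavy steps and moves vertically at light steps. Contracting the heavy edges turns the frame into a tree. Hence the word read between two visits to the same vertex is trivial in $\Gamma$. The lift is therefore closed, and each vertex $x$ of $w'$ has a single lift. Give this lift the mark $\tau(x)$ if $\tau(x)\ge K$, and call the resulting marking $\mu$.

We check that the step number $t$ is an edge of $B^{i_tj_t}_{\mu_t}$. Suppose first that it is heavy, so that $\mu^+(x_{t-1})\mu^+(x_t)\ge\eta^2\lambda^2$. Since
\[
\mu^+(x_{t-1})\le\bar i_t\,\mu_t^+(x_{t-1}),\qquad \mu^+(x_t)\le\bar j_t\,\mu_t^+(x_t),
\]
the step belongs to $R_q(\mu_t)$ with $q=\bar i_t\bar j_t$. Now suppose that it is light. We have $\mu_t^+(x,g)\le\tau^+(x)$ for all $(x,g)$, so $R_1(\mu_t)$ projects into $R(\tau)$. Thus no vertical edge over a light edge is deleted.

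It follows that $\Pi_\tau(w')=\prod_tB^{i_tj_t}_{\mu_t}(x_{t-1},x_t)$. Lemma 1, summed over the starting vertex, gives (2.11).

From (2.10) and (2.11) we get
\[
M_{2s}\le ns(3s+1)\,e^{58\delta s}\Big(\frac1{1-\delta}+\delta\Big)^{2s}\rho_{6kL}^{2s}.
\tag{2.12}
\]
The ratio $6kL/s$, and the ratio $k_0/s$ in (2.5) when $\Delta\le\Delta_0$, are bounded in terms of $\delta$ alone. Choosing first $\delta$ small and then $C$ large, we obtain (1.5).

\subsection{Estimate from below}

Let $H$ be a core, and let $\Omega_H$ be the event that $a_e\ge(1-\vep)U$ for all edges $e$ of $H$. Given $\Omega_H$, the entries are independent and all their moments are non-negative.

Let $x,y$ be vertices of $G_H$ that either coincide or both lie in $H$, and denote the projection to $G$ by $\pi$. A walk from $x$ to $y$ passes each edge of the attached trees an even number of times. So its projection passes each edge outside $H$ an even number of times. Distinct walks from $x$ have distinct projections. Since $\E a^{2j}\ge v^{2j}$ and $U\ge v$, for every $m$ we have
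\[
\E\big[A^{2m}(\pi x,\pi y)\,\big|\,\Omega_H\big]\ge(1-\vep)^{2m}\,G_H^{2m}(x,y).
\tag{2.13}
\]

Now apply (2.3) to $G_H$, with $W$ the vertex set of $H$ and $L=\lceil2/\vep\rceil$. If $H$ has $h$ vertices, we find a connected subgraph $Y$ of $G_H$ whose norm and number of vertices satisfy
\[
\Vert Y\Vert\ge(1-\vep/2)\,\rho(H),\qquad |Y|\le h(\Delta+1)^{L-1}\le n^L .
\tag{2.14}
\]
Some diagonal entry of $Y^{2s}$ is then at least $n^{-L}\Vert Y\Vert^{2s}$.

Take $H$ to attain $\rho_{cs}$. Then $\PP(\Omega_H)\ge p^{cs}=e^{-\vep s}$. The diagonal entries of $A^{2s}$ are non-negative, so (2.13) gives
\[
M_{2s}\ge e^{-\vep s}\,n^{-L}\big((1-\vep)(1-\vep/2)\rho_{cs}\big)^{2s}.
\]
For $s\ge C\log n$ with $C$ large, this implies (1.6). Theorem 1 is proved.

\section{Proofs of Theorem 2 and of the Corollary}

\subsection{The criterion}

By (1.5) and Markov's inequality, for $s\ge C\log n$,
\[
\PP\{\Vert A\Vert>(1+\vep)^2\rho_{Cs}\}\le(1+\vep)^{-2s}.
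\tag{3.1}
\]
Taking $s$ to be a large multiple of $\log n$ shows that (b) implies (a). It also proves the upper bound in (ii).

For the converse, note that $p>0$ for every $\vep$. Splitting a core into $j$ edge sets and using (2.2), we see that $\rho_{jk}\le\rho_0+j\rho_k$ for integers $j,k\ge1$. Theorem 1, applied to $s$ and to $2s$, therefore gives $M_{4s}\le C_1^{\,s}M_{2s}^2$ for large $n$ and $s\ge C\log n$. Here $C_1$ depends only on $\vep$ and $p$. Since $(\Tr A^{2s})^2\le n\Tr A^{4s}$, the Paley--Zygmund inequality yields
\[
\PP\big\{\Vert A\Vert\ge(2n)^{-1/2s}(1-3\vep)\rho_{cs}\big\}
\ge\PP\{\Tr A^{2s}\ge M_{2s}/2\}\ge\frac{C_1^{-s}}{4n}.
\]
Given $T$, take $s=\lceil T'\log n\rceil$ with $T'$ so large that $cs\ge T\log n$ and $(2n)^{-1/2s}\ge1-\vep$. The right-hand side is then at least a fixed power of $1/n$. So (a) forces $(1-4\vep)\rho_{T\log n}\le(1+\vep)\rho_0$ for large $n$. As $\vep$ is arbitrary, (b) follows.

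\subsection{Vertex-transitive graphs}

Let $d$ be the degree. Let $H$ be a core with $h$ vertices and at most $\log n/(2\log(1/p))$ edges. A uniformly random automorphism sends $H$ to a subgraph that meets a given set of $jh$ vertices with probability at most $jh^2/n$. Hence $H$ has at least $n/h^2$ pairwise disjoint images $H_i$.

The number $X$ of the events $\Omega_{H_i}$ that occur is binomial, with mean at least $\sqrt n/h^2\to\infty$. By symmetry, uniformly in $t$,
\[
\PP\{\Vert A\Vert\ge t\mid\Omega_H\}=\E\Big[\frac{X}{\E X}\,\mathbf 1_{\{\Vert A\Vert\ge t\}}\Big]=\PP\{\Vert A\Vert\ge t\}+o(1).
\tag{3.2}
\]
Put $k=c\log n$ with $c$ small, and let $H$ attain $\rho_k$.

Suppose that $d$ is bounded. Let $H'$ be the subgraph of $G$ induced on the projection of the graph $Y$ of (2.14). For small $c$, relation (3.2) applies to $H'$. On $\Omega_{H'}$ we have, by (2.1),
\[
\Vert A\Vert\ge(1-\vep)U\Vert J_{H'}\Vert\ge(1-\vep)\Vert Y\Vert\ge(1-2\vep)\rho_k .
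\]

Now suppose that $d\to\infty$. If $\rho_k\ge(1+\vep)\rho_0$, then $\rho_k$ is an eigenvalue of $G_H$, because $G_H$ is a finite rank perturbation of a forest of norm at most $\rho_0$. Let $\psi\ge0$ be a unit eigenvector and let $f$ be its restriction to $H$. Then $\rho_k=\langle\psi,G_H\psi\rangle\le2\rho_k\Vert f\Vert+\rho_0$, so $\Vert f\Vert\ge\vep/4$. Also $\langle f,G_H^{2m}f\rangle\ge\Vert f\Vert^4\rho_k^{2m}$. By (2.13),
\[
\E[\Vert A\Vert^{2m}\mid\Omega_H]\ge(\vep/4)^2(1-\vep)^{2m}\rho_k^{2m}.
\]
If instead $\rho_k<(1+\vep)\rho_0=2(1+\vep)v\sqrt{d-1}$, replace $H$ by a single vertex. Then (2.13) bounds the same expectation from below by $\frac1{m+1}\binom{2m}m v^{2m}(d-1)^m$.

In both cases, for a large fixed $m$, the conditional $L^{2m}$ norm of $\Vert A\Vert$ is at least $(1-3\vep)\rho_k$. Talagrand's inequality \cite{T} says that a convex $1$-Lipschitz function of independent variables in $[-U,U]$ has sub-Gaussian deviations of order $U$ from its median. So, given $\Omega_H$, the variable $\Vert A\Vert$ differs from its $L^{2m}$ norm by $O(1)$ in probability. Since $\rho_k\ge v\sqrt d\to\infty$, relation (3.2) gives $\Vert A\Vert\ge(1-4\vep)\rho_k$ with probability tending to one. As $\vep$ is arbitrary, Theorem 2 is proved.

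\subsection{Regular graphs}

Let $G$ be $d$-regular with $d\ge3$, and normalize $v=1$. The following computation is standard (cf.\ \cite{F}). Let $D_H$ be the diagonal matrix of degrees in $H$. In $G_H$, a vertex $x\in H$ is joined to the roots of $d-D_H(x)$ trees, in which every vertex has $d-1$ children. At the point $t+(d-1)/t$, $t>\sqrt{d-1}$, the resolvent of such a tree equals $1/t$ at the root. By the Schur complement formula, this point lies in the spectrum of $G_H$ exactly when
\[
\det\big((t^2-1)I-t\,UJ_H+D_H\big)=0 .
\tag{3.3}
\]
Also $\rho(H)\ge2\sqrt{d-1}$, by (2.1). Thus $\rho(H)=t+(d-1)/t$, where $t$ is the largest root of (3.3) above $\sqrt{d-1}$, or $t=\sqrt{d-1}$ if there is none.

For $U=1$, the Ihara--Bass formula \cite{B} states that the left-hand side of (3.3) is the characteristic polynomial of the non-backtracking matrix of $H$, up to a power of $t^2-1$. By the Perron--Frobenius theorem, $t=\max\{\theta(H),\sqrt{d-1}\}$. Hence (b) is equivalent to (1.7).

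Under the last assumption of the Corollary, every entry of the power $\ell+1$ of the non-backtracking matrix is at most $\kappa$. If $H$ has $k$ edges, this gives $\theta(H)^{\ell+1}\le2k\kappa$. So (1.8) implies (1.7), and the Corollary is proved.

\section{Concluding remarks}

Let us return to the core used in \cite{K}. For a star with $D$ edges, the non-zero roots of (3.3) satisfy
\[
t^2=1+D(U^2-1).
\tag{4.1}
\]
Such a star raises the norm of the cover exactly when $D(U^2-1)>d-2$. On the complete graph, this is the ratio $DU^2/n$ that drives the estimate of \cite{K}. For random signs a star has no effect, and only cores with cycles matter.

On the complete graph, Theorem 1 shows that no other class of walks changes the critical exponent at the exponential scale. Take $s=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$, and truncate at $U=n^\gamma$, $\gamma>0$, the law of \cite{K}, whose density decays like $|x|^{-13}$ up to a logarithm. For a core with $k$ edges, $\Vert J_H\Vert\le\sqrt{2k}$, so the real roots of (3.3) are $O(U\sqrt k)$. Also $\log(1/p)=O(\log n)$. Theorem 1 and (4.1) therefore give
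\[
\lim_{n\to\infty}\frac{M_{2s}^{1/2s}}{2v\sqrt n}=
\begin{cases}1,&\gamma<(1-\alpha)/2,\\ \infty,&\gamma>(1-\alpha)/2.\end{cases}
\]
This is the exponent indicated in \cite{K}; it equals $1/6$ for $\alpha=2/3$.

Our results have three limitations. The bounds on $M_{2s}$ lose a factor $e^{O(\vep s)}$, so they say nothing on the Tracy--Widom scale. The constants $c$ and $C$ differ, so Theorem 1 gives the exact asymptotics of $M_{2s}^{1/2s}$ only when $\rho_k$ is asymptotically constant for $k$ of order $s$. Finally, the proof uses the symmetry of the entries, through the evenness of the walks. We do not know whether the criterion of Theorem 2 has an analogue for all bounded centered laws.

\end{document}
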